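# EXPLICIT ERROR BOUNDS FOR DECOMPOSABLE NONLINEAR PROGRAMMING PROBLEMS WITH MANY BLOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract** A nonlinear program with few nonlinear and many linear variables can be reduced to a small differentiable problem by a quadratic penalty and a quadratic perturbation. Wakahara, Fukushima and Ibaraki showed that, at a nondegenerate solution, the resulting error is asymptotically linear in the two parameters. Their constant and its range of validity are not controlled as the linear part grows. We prove two explicit linear bounds that assume neither linear independence nor strict complementarity. The first concerns the nonlinear variables of a possibly nonconvex problem, near a point satisfying a quantitative second-order condition. Its matrix constants do not change when blocks are repeated. The second concerns block-structured convex problems with a strongly convex nonlinear objective. It assumes that all right-hand sides and linear costs are independent random variables with bounded densities, and that the approximate solutions are uniformly bounded. It estimates the mean error of the nonlinear variables and, per block, of the linear variables and the multipliers of the coupling constraints. Its constant contains no matrix inverse. For blocks of bounded size and with bounded gradients, it is independent of the number of blocks if the modulus of convexity is proportional to that number. Examples show in what sense the two bounds are sharp.

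## 1. Introduction

In many large optimization models, the nonlinearity is confined to a few variables. With $x\in\mathbb R^n$ denoting these variables and $y\in\mathbb R^N$ the others, such a model reads

$$
\begin{array}{ll}
\text{minimize}_{x,y} & f(x)+c^Ty\\
\text{subject to} & g(x)+A^Ty\le b,\quad h(x)\le 0 .
\end{array}\tag{1.1}
$$

Here $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^\ell$ and $h:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable, and $A$ is an $N\times\ell$ matrix. Minimizing over $y$ leaves a small but nonsmooth problem in $x$. To obtain a differentiable one, Wakahara, Fukushima and Ibaraki [14] replaced (1.1) by

$$
\begin{array}{ll}
\text{minimize}_{x,y,z} & f(x)+c^Ty+\dfrac{\varepsilon}{2}\|y\|^2+\dfrac1{2\delta}\|z\|^2\\
\text{subject to} & g(x)+A^Ty-z\le b,\quad h(x)\le 0 .
\end{array}\tag{1.2}
$$

Put $\lambda=(\varepsilon,\delta)$. Their main result [14, Theorem 3.2] assumes second-order sufficiency, linear independence of the active gradients and strict complementarity. It states that a Kuhn-Tucker solution of (1.2) lies within $C\|\lambda\|$ of that of (1.1) when $\lambda$ is small. The constant $C$ involves the inverse Jacobian of the entire Kuhn-Tucker system, and the authors remark that it is hard to estimate. The proof applies only while the active set stays unchanged.

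For one fixed problem, the assumptions are known to be stronger than necessary. Izmailov and Solodov [10] obtain the linear rate for the quadratic penalty under second-order sufficiency and the strict Mangasarian-Fromovitz condition. The stability theorem of Hager and Gowda [7], and its extension to noncritical multipliers [9], give linear estimates near a primal-dual solution without constraint qualifications. In these results, too, the constant and the neighborhood belong to the individual problem. Strong convexity gives an elementary bound with an explicit constant, (2.6) below, but its order is only $\|\lambda\|^{1/2}$.

The difference matters most for the structured problem

$$
\begin{array}{ll}
\text{minimize}_{x,y} & f(x)+\sum_{k=1}^K c_k^Ty_k\\
\text{subject to} & \mathbf g_k(x)+A_k^Ty_k\le \mathbf b_k,\quad k=1,\dots,K,\qquad h(x)\le0,
\end{array}\tag{1.3}
$$

where $A_k$ is $n_k\times\ell_k$. Two-stage stochastic programs with $K$ scenarios have this form; see [2] for a related smoothing of such programs. When $K$ is large, one must expect some blocks to be nearly degenerate, so that the active set changes already for very small $\lambda$.

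Our aim is to obtain bounds that are linear in $\lambda$, explicit, and valid across changes of the active set. There are two main results.

* **Theorem 3.1** bounds the error in $x$ for problem (1.1), in an explicit ball and under a quantitative second-order condition. It needs no convexity, constraint qualification or strict complementarity, and $y$ and the multipliers need not be unique. Its matrix constants are unchanged when blocks are repeated. It implies the $O(\|\lambda\|)$ estimate of [14].
* **Theorem 4.1** treats (1.3) with $f$ strongly convex, $g$ and $h$ convex, and $h$ affine or satisfying Slater's condition. All components of $b$ and $c$ are independent with bounded densities, and the approximate solutions are assumed uniformly bounded. The theorem bounds the mean errors of $x$, $y$ and the multipliers of the coupling constraints. The blocks may all be different. The matrices $A_k$ enter only through their sizes and the bound on the solutions, and $K$ enters the per-block bounds only through its ratio to the modulus of convexity.

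For a single nondegenerate problem, the constant of [14] comes from the exact derivative of the solution at $\lambda=0$, and we do not claim a smaller one. The gain lies in explicitness, range and uniformity.

The first proof uses elementary vectors [12] in the manner of the sensitivity theorems of Hoffman [8] and Cook, Gerards, Schrijver and Tardos [3]. Proximity bounds independent of the number of scenarios are known in stochastic integer programming [4]. The second result takes the viewpoint of smoothed analysis [13]; the threshold for exact regularization of linear programs with random costs is studied in [6]. We also use the known principle that the derivatives and Jacobian determinants of a bounded monotone map have bounded integrals [1]. The main new step is Lemma 4.4, which bounds the sensitivity of the whole problem by the sensitivities of the blocks to their own data.

Section 2 fixes notation. Section 3 contains the deterministic bound, and Section 4 treats the structured problem. Section 5 gives examples, and Section 6 closes the paper.

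## 2. Formulation and Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The columns of $\nabla g$ are the gradients of the components of $g$. Let

$$
F(x)=\begin{pmatrix}g(x)-b\\h(x)\end{pmatrix},\qquad B=[A,\ 0],\qquad \pi=\begin{pmatrix}u\\v\end{pmatrix},\qquad L(x,\pi)=\nabla^2f(x)+\sum_i\pi_i\nabla^2F_i(x).
$$

The notation $\pi\perp s$ means $\pi\ge0$, $s\le0$ and $\pi^Ts=0$. If $\pi\perp s$ and $\pi'\perp s'$, then

$$
(\pi_i-\pi_i')(s_i-s_i')\ge0\quad\text{for all }i.\tag{2.1}
$$

The Kuhn-Tucker conditions of (1.2) consist of $z=\delta u$ and

$$
\nabla f(x)+\nabla F(x)\pi=0,\qquad c+\varepsilon y+B\pi=0,\qquad \pi\perp s:=F(x)+B^Ty-\delta\begin{pmatrix}u\\0\end{pmatrix}.\tag{2.2}
$$

For $\lambda\ge0$, we call a solution $(x,y,\pi)$ of (2.2) a *$\lambda$-solution*. The $0$-solutions are the Kuhn-Tucker solutions of (1.1). Inspection of (2.2) shows that, for $\lambda'=(\varepsilon',\delta')$,

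$$
\text{a }(\lambda+\lambda')\text{-solution for the data }(b,c)\text{ is a }\lambda\text{-solution for the data }(b+\delta'u,\ c+\varepsilon'y).\tag{2.3}
$$

The following monotonicity property is standard.

**Lemma 2.1** *Let $f-\frac\mu2\|\cdot\|^2$ and the components of $g$ and $h$ be convex, where $\mu>0$. Take two $\lambda$-solutions, possibly for different data $(b,c)$, and let $\Delta$ denote differences between them. Then*

$$
\mu\|\Delta x\|^2\le-\Delta u^T\Delta g,\tag{2.4}
$$

$$
\mu\|\Delta x\|^2+\varepsilon\|\Delta y\|^2+\delta\|\Delta u\|^2\le-\Delta b^T\Delta u-\Delta c^T\Delta y .\tag{2.5}
$$

**Proof.** Each of the two points $x$ minimizes its own function $f+u^Tg$ over $\{h\le0\}$, and this function is strongly convex with modulus $\mu$. Adding the two quadratic growth inequalities gives (2.4). By (2.1), $\Delta u^T(\Delta g+A^T\Delta y-\Delta b-\delta\Delta u)\ge0$. Substituting $A\Delta u=-\Delta c-\varepsilon\Delta y$ and using (2.4) gives (2.5). □

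In the setting of this lemma, let $(x,y,\pi)$ be a $\lambda$-solution and $(\bar x,\bar y,\bar\pi)$ a $0$-solution for the same data. By (2.3) and (2.5),

$$
\mu\|x-\bar x\|^2\le \varepsilon y^T(\bar y-y)+\delta u^T(\bar u-u)\le\tfrac14\left(\varepsilon\|\bar y\|^2+\delta\|\bar u\|^2\right).\tag{2.6}
$$

## 3. Error Bounds

No convexity is assumed in this section. We fix a $0$-solution $(\bar x,\bar y,\bar\pi)$ with slack $\bar s=F(\bar x)+B^T\bar y$, and put $G=\nabla F(\bar x)$.

Write $w'\sqsubseteq w$ if each $w'_i$ lies between $0$ and $w_i$. An *elementary vector* of a matrix is a nonzero vector of its kernel with minimal support. Every kernel vector $w$ is a finite sum of elementary vectors $w^j\sqsubseteq w$ [12]. Let

$$
\mathcal E=\{Gw\mid w\text{ is an elementary vector of }B,\ \|w\|_1=1\}.
$$

This is a finite subset of $\mathbb R^n$. We use three constants, with a maximum over the empty set taken as zero.

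* $\chi$ is the maximum of $\min\{\|p\|\mid e_j^Tp=1\text{ for all }j\}$ over all linearly independent subsets $\{e_j\}$ of $\mathcal E$.
* $\sigma$ is the maximum of $\|w\|_1/\|Aw\|_1$ over all $w\neq0$ whose support indexes linearly independent columns of $A$.
* $\Gamma$ is an upper bound for $\|\nabla g_i(\bar x)\|$, $i=1,\dots,\ell$.

Consider the linearized system in $(p,y,\pi)$ with residuals $(\zeta,\eta)$:

$$
c+\eta+B\pi=0,\qquad \pi\perp F(\bar x)+G^Tp+B^Ty+\zeta .\tag{3.1}
$$

Let $\Psi(p)$ be the set of vectors $\nabla f(\bar x)+G\pi$ such that $(p,y,\pi)$ solves (3.1) with zero residuals for some $y$. We make two assumptions.

(a) *Second-order condition:* There are a closed convex set $\mathcal H$ of symmetric matrices and positive numbers $\mu,\Lambda,r$ such that every $H\in\mathcal H$ satisfies $\|H\|\le\Lambda$ and

$$
\|Hp+\xi\|\ge\mu\|p\|\quad\text{whenever }\|p\|\le2r,\ \xi\in\Psi(p).
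$$

(b) *Choice of radius:* $\|\nabla^2F_i(x)\|\le\beta$ for all $i$ and all $\|x-\bar x\|\le r$, and

$$
\theta:=\tfrac12(1+\Lambda/\mu)\chi\beta r<1 .
$$

Assumption (b) can always be met by decreasing $r$. The first lemma gives two cases in which (a) holds.

**Lemma 3.1** (i) *Assumption* (a) *holds for $\mathcal H=\{H\mid\mu I\preceq H\preceq\Lambda I\}$ and every $r$.*

(ii) *Suppose that $p^TL(\bar x,\bar\pi)p>0$ for every $(p,q)$ with $p\ne0$ such that*

$$
\nabla f(\bar x)^Tp+c^Tq\le0,\qquad (G^Tp+B^Tq)_i\le0\ \text{ whenever }\bar s_i=0 .\tag{3.2}
$$

*Then* (a) *holds for some $\mu,\Lambda,r$, with $\mathcal H$ a ball of positive radius around $L(\bar x,\bar\pi)$.*

**Proof.** Let $\mathcal P$ be the set of pairs $(p,t)$ for which some $q$ satisfies $\nabla f(\bar x)^Tp+c^Tq\le t$ and the second condition in (3.2). This is a polyhedral cone, so it is closed. On $\mathcal P$ we have $t\ge0$, because $\nabla f(\bar x)^Tp+c^Tq=-\bar\pi^T(G^Tp+B^Tq)$.

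Let $\xi\in\Psi(p)$ arise from $(p,y,\pi)$ with slack $s$, and put $q=y-\bar y$. Then $G^Tp+B^Tq=s-\bar s$ and

$$
\xi^Tp=\nabla f(\bar x)^Tp+c^Tq-\pi^T\bar s\ge\nabla f(\bar x)^Tp+c^Tq .
$$

Hence $(p,\xi^Tp)\in\mathcal P$. In particular $\xi^Tp\ge0$, which proves (i).

For (ii), write $\bar L=L(\bar x,\bar\pi)$. We claim that there are $\mu,r>0$ with $p^T(\bar Lp+\xi)\ge2\mu\|p\|^2$ for $\|p\|\le2r$ and $\xi\in\Psi(p)$. Otherwise there are $(p_j,t_j)\in\mathcal P$ with $0\neq p_j\to0$ and $p_j^T\bar Lp_j+t_j<\|p_j\|^2/j$. Since $t_j\ge0$, we get $t_j/\|p_j\|\to0$. A limit point $p$ of $p_j/\|p_j\|$ then satisfies $(p,0)\in\mathcal P$ and $p^T\bar Lp\le0$, a contradiction. The claim gives (a) with $\mathcal H=\{H\mid\|H-\bar L\|\le\mu\}$. □

The hypothesis of (ii) is weaker than the second-order condition of [14], since it permits critical directions with $p=0$ and $q\ne0$.

**Lemma 3.2** (i) *If $t=G^Tp^*+B^Tq^*-\zeta$, then there is $(p,q)$ with $G^Tp+B^Tq-\zeta\sqsubseteq t$ and $\|p\|\le\chi\|\zeta\|_\infty$.*

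(ii) *Every $w\in\mathbb R^{\ell+m}$ can be written as $w'+w''$, where $w',w''\sqsubseteq w$, $Bw''=0$ and $\|Gw'\|\le\Gamma\sigma\|Bw\|_1$.*

**Proof.** (i) Minimize $\frac12\|p\|^2$ over $(p,q)$ subject to

$$
\min(0,t_i)\le(G^Tp+B^Tq-\zeta)_i\le\max(0,t_i)\quad\text{for all }i .
$$

This convex quadratic program is feasible and bounded below, so it has a solution. Its multipliers give a vector $w$ with $p+Gw=0$, $Bw=0$ and $w_i(G^Tp+B^Tq-\zeta)_i\ge0$ for all $i$.

Decomposing $w$ into elementary vectors $w^j\sqsubseteq w$ and normalizing them, we obtain

$$
-p=\sum_j\alpha_je_j,\qquad \alpha_j\ge0,\qquad e_j\in\mathcal E,\qquad e_j^Tp\ge-\|\zeta\|_\infty .
$$

By Carathéodory's theorem we may take the $e_j$ linearly independent. Choose $p^\circ$ with $e_j^Tp^\circ=1$ for all $j$ and $\|p^\circ\|\le\chi$. Then

$$
\|p\|^2=-\sum_j\alpha_je_j^Tp\le\|\zeta\|_\infty\sum_j\alpha_j=-\|\zeta\|_\infty\,p^Tp^\circ\le\chi\|\zeta\|_\infty\|p\| .
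$$

(ii) Decompose $(w,-Bw)$ into elementary vectors $(w^j,t^j)\sqsubseteq(w,-Bw)$ of $[B,I]$. Let $w''$ be the sum of the $w^j$ with $t^j=0$, and let $w'$ be the sum of the others. If $t^j\ne0$, minimality of the support shows that the support of $w^j$ indexes independent columns of $B$. These are necessarily columns of $A$. Hence $\|Gw^j\|\le\Gamma\|w^j\|_1\le\Gamma\sigma\|t^j\|_1$. Finally, $\sum_j\|t^j\|_1=\|Bw\|_1$. □

The next lemma removes the residuals from (3.1).

**Lemma 3.3** *If $(d,y,\pi)$ solves* (3.1) *with residuals $(\zeta,\eta)$, then some $(d',y',\pi')$ solves* (3.1) *with zero residuals and satisfies*

$$
\|d'-d\|\le\chi\|\zeta\|_\infty,\qquad\|G(\pi'-\pi)\|\le\Gamma\sigma\|\eta\|_1 .
$$

**Proof.** We first remove $\zeta$. Put $s=F(\bar x)+G^Td+B^Ty+\zeta$, and consider the linear program

$$
\text{minimize}_{p,q}\ -(G\pi)^Tp+(c+\eta)^Tq\quad\text{subject to }F(\bar x)+G^Tp+B^Tq\le0 .
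$$

The point $(0,\bar y)$ is feasible and $\pi$ is dual feasible. So there is an optimal solution, with slack $s^*$ and multiplier $\pi^*$ satisfying $\pi^*\perp s^*$, $G\pi^*=G\pi$ and $B\pi^*=B\pi$.

Apply Lemma 3.2(i) to $t=s^*-s$, and add the resulting $(p,q)$ to $(d,y)$. This gives $(d',\tilde y)$ with $\|d'-d\|\le\chi\|\zeta\|_\infty$ such that $\tilde s=F(\bar x)+G^Td'+B^T\tilde y$ lies componentwise between $s$ and $s^*$.

By (2.1), the products $(\pi_i^*-\pi_i)(s_i^*-\tilde s_i)$ are nonnegative. Their sum is zero, because $s^*-\tilde s$ is in the range of $[G^T,B^T]$. Thus they all vanish. Now let $\pi_i^*>0$, so that $s_i^*=0$. If $s_i=0$, then $\tilde s_i=0$. If $s_i<0$, then $\pi_i=0$, and the vanishing product again gives $\tilde s_i=0$. Therefore $\pi^*\perp\tilde s$.

We next remove $\eta$. The problem of minimizing $c^Tq$ subject to $F(\bar x)+G^Td'+B^Tq\le0$ has the feasible point $\tilde y$ and the dual feasible point $\bar\pi$. Let $y'$ be optimal, with slack $s'$ and multiplier $\hat\pi$. Then $B(\hat\pi-\pi^*)=\eta$. Write $\hat\pi-\pi^*=w'+w''$ as in Lemma 3.2(ii), and put

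$$
\pi'=\pi^*+w'=\hat\pi-w''.
$$

This vector lies between $\pi^*$ and $\hat\pi$. It satisfies $c+B\pi'=0$ and the required estimate.

The products $w_i''(s_i'-\tilde s_i)$ are nonnegative by (2.1), and their sum is $(Bw'')^T(y'-\tilde y)=0$. So they all vanish. Let $s_i'<0$, so that $\hat\pi_i=0$. If $\pi_i^*=0$, then $\pi_i'=0$. If $\pi_i^*>0$, then $\tilde s_i=0$, hence $w_i''=0$ and again $\pi_i'=0$. Thus $\pi'\perp s'$. □

We can now prove the first main result.

**Theorem 3.1** *Assume* (a) *and* (b). *Let $\lambda\ge0$ be arbitrary. Let $(x,y,\pi)$ be a $\lambda$-solution such that $\|x-\bar x\|\le r$ and $L(x',\pi)\in\mathcal H$ for all $x'$ on the segment from $\bar x$ to $x$. Then*

$$
\|x-\bar x\|\le\frac1{1-\theta}\left[\Big(1+\frac\Lambda\mu\Big)\chi\,\|u\|_\infty\,\delta+\frac{\Gamma\sigma}{\mu}\,\|y\|_1\,\varepsilon\right].\tag{3.3}
$$

**Proof.** We may assume $\chi\delta\|u\|_\infty\le(1-\theta)r$, since otherwise the right-hand side exceeds $r$. Put $d=x-\bar x$ and $H=\int_0^1L(\bar x+td,\pi)\,dt\in\mathcal H$. The first equation of (2.2) gives $\nabla f(\bar x)+G\pi=-Hd$. By Taylor's theorem, $(d,y,\pi)$ solves (3.1) with

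$$
\eta=\varepsilon y,\qquad\|\zeta\|_\infty\le\delta\|u\|_\infty+\tfrac12\beta r\|d\| .
$$

Take $(d',y',\pi')$ from Lemma 3.3. Then $\|d'-d\|\le(1-\theta)r+\theta r=r$, so $\|d'\|\le2r$. Since $\nabla f(\bar x)+G\pi'\in\Psi(d')$, assumption (a) yields

$$
\mu\|d'\|\le\|H(d'-d)+G(\pi'-\pi)\|\le\Lambda\chi\|\zeta\|_\infty+\Gamma\sigma\varepsilon\|y\|_1 .
$$

Adding $\|d-d'\|$ to the resulting bound for $\|d'\|$, we obtain

$$
\|d\|\le(1+\Lambda/\mu)\chi\delta\|u\|_\infty+\theta\|d\|+\Gamma\sigma\varepsilon\|y\|_1/\mu ,
$$

which is (3.3). □

In the convex setting of Lemma 2.1, inequality (2.6) guarantees $\|x-\bar x\|\le r$ as soon as $\varepsilon\|\bar y\|^2+\delta\|\bar u\|^2\le4\mu r^2$. If the constraints are affine and $\mu I\preceq\nabla^2f\preceq\Lambda I$, then (3.3) holds with $\theta=0$ for every $\lambda$.

For a fixed problem, an estimate for the remaining components follows.

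**Corollary 3.1** *Assume the hypothesis of Lemma* 3.1(ii). *Let $Z$ be the set of $(y,\pi)$ such that $(\bar x,y,\pi)$ is a $0$-solution. For $\lambda$-solutions with $(x,\pi)$ sufficiently near $(\bar x,\bar\pi)$ and $y$ in a fixed bounded set,*

$$
\|x-\bar x\|+\|z\|+\operatorname{dist}((y,\pi),Z)=O(\|\lambda\|)\quad\text{as }\lambda\to0 .
$$

**Proof.** Theorem 3.1 and $z=\delta u$ give the first two terms. Hence $(y,\pi)$ satisfies

$$
\nabla f(\bar x)+G\pi=\xi,\qquad c+\eta+B\pi=0,\qquad \pi\perp F(\bar x)+B^Ty+\zeta
$$

with $(\xi,\eta,\zeta)=O(\|\lambda\|)$. The solution map of this system has a graph that is a finite union of convex polyhedra. By Robinson's theorem [11], such a map is locally upper Lipschitzian: for small $(\xi,\eta,\zeta)$, all solutions lie within a constant multiple of $\|(\xi,\eta,\zeta)\|$ of the unperturbed solution set $Z$. □

Under the assumptions of [14], $(\bar y,\bar\pi)$ is an isolated point of $Z$, so the corollary contains the $O(\|\lambda\|)$ estimate proved there. The corollary itself is close to the results of [7, 9]; the new information is the explicit form of (3.3).

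## 4. Structured Problem

We now turn to (1.3), where $A$ is block diagonal. Let $\nu$ be an upper bound for all $n_k$ and $\ell_k$.

An elementary vector of $B$ is now supported in one block or on one component of $h$. Thus $\chi$ is the largest of its values for subproblems with at most $n$ blocks, and $\sigma$ is the largest of its values for single blocks. Suppose that $\nabla h(\bar x)$ and the pairs $(\nabla\mathbf g_k(\bar x),A_k)$ come from a fixed finite list. Then $\chi$, $\sigma$ and $\Gamma$ are bounded independently of $K$, $b$ and $c$.

When the objective is $K$ times an average cost, $\mu$ and $\Lambda$ are naturally proportional to $K$. If (a) and (b) hold with such $\mu,\Lambda$ and with $\theta\le\frac12$, then (3.3) becomes

$$
\|x-\bar x\|\le C(\|u\|_\infty\delta+\|y\|_\infty\varepsilon)
$$

with $C$ independent of $K$, $b$ and $c$.

Section 5 shows that this uniformity fails for arbitrary bounded blocks, and that it fails for $y$ and $u$ even with one fixed block. We now show that both obstacles disappear in the mean. Fix $\lambda$ with $\varepsilon,\delta>0$, and assume the following.

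(c) *Convexity:* $f-\frac\mu2\|\cdot\|^2$ and the components of $g$ and $h$ are convex, where $\mu>0$. The system $h(x)\le0$ is either affine and feasible, or strictly feasible. Moreover, $\|\nabla\mathbf g_k(x)\|\le\Gamma$ for all $k$ whenever $h(x)\le0$.

(d) *Random data:* The components of $(b,c)$ are independent, and each has a density bounded by $\rho$. The vector $(b,c)$ takes its values in a product of intervals $\mathcal B$.

(e) *Bounded solutions:* For all $(b,c)\in\mathcal B$ and $0<t\le1$, every $t\lambda$-solution satisfies $\|y\|_\infty\le U$ and $\|u\|_\infty\le U$.

We put

$$
\mu_0=\mu/K,\qquad\omega=\nu\rho U,\qquad\gamma=\Gamma/\sqrt{\mu_0}.
$$

Under (c), a $\lambda$-solution exists for every $(b,c)\in\mathbb R^{\ell+N}$. By (2.5), its part $(x,y,u)$ is unique and is a Lipschitz function of $(b,c)$.

Assumption (e) can be verified block by block, from a margin of primal and dual feasibility.

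**Lemma 4.1** *Suppose that there are $\kappa,C_0>0$ with the following properties for all $k$, all $(b,c)\in\mathcal B$ and all $x$ with $h(x)\le0$, where $w=\mathbf b_k-\mathbf g_k(x)$:*

* *$\|w\|\le C_0$ and $\|c_k\|\le C_0$;*
* *some $\hat y$ with $\|\hat y\|\le C_0$ satisfies $A_k^T\hat y\le w-\kappa\mathbf 1$;*
* *whenever $\|c'-c_k\|_\infty\le\kappa$, some $\hat u\ge0$ with $\|\hat u\|\le C_0$ satisfies $A_k\hat u=-c'$.*

*Then* (e) *holds with $U=3C_0^2/\kappa$ for all $\varepsilon,\delta\le1$.*

**Proof.** Take a $\lambda$-solution with $\varepsilon,\delta\le 1$, and choose $c'=c_k-\kappa\operatorname{sign}(y_k)$. By (2.2),

$$
\kappa\|u_k\|_1\le u_k^T(w-A_k^T\hat y)=(c_k+\varepsilon y_k)^T(\hat y-y_k)-\delta\|u_k\|^2,
$$

$$
\kappa\|y_k\|_1=c_k^Ty_k+\hat u^TA_k^Ty_k\le c_k^Ty_k+\hat u^T(w+\delta u_k).
$$

The sum of the right-hand sides is at most $c_k^T\hat y+w^T\hat u+\frac\varepsilon4\|\hat y\|^2+\frac\delta4\|\hat u\|^2\le3C_0^2$. □

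We shall need a matrix inequality.

**Lemma 4.2** *Let $S$ be a symmetric positive semidefinite matrix partitioned into blocks, and let $D$ be its block diagonal part. If $\zeta^TS\zeta\ge\zeta^TD\zeta$ on a subspace of codimension at most $n$, then $S\preceq(n+1)D$.*

**Proof.** By adding $tI$ to both matrices and letting $t\downarrow0$ afterwards, we may assume $D\succ0$. The matrix $D^{-1/2}SD^{-1/2}$ has unit diagonal, so its eigenvalues $\tau_i\ge0$ satisfy $\sum_i(\tau_i-1)=0$. By the Courant-Fischer theorem, at most $n$ of them are smaller than $1$. Hence no $\tau_i-1$ exceeds $n$. □

Call $(b,c)$ *regular* if the map $(b,c)\mapsto(x,y,u)$ is differentiable there and no $i\le\ell$ has $u_i=s_i=0$.

The optimal value of (1.2) is convex in $b$ with subgradient $-u$, and concave in $c$ with supergradient $y$. Since $u$ and $y$ are continuous, the optimal value is continuously differentiable with gradient $(-u,y)$. Its second derivative at a regular point is therefore symmetric. Consequently, the derivatives of the solution in a direction $(\zeta,\eta)$ of $(b,c)$ have the form

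$$
\dot x=J_b\zeta+J_c\eta,\qquad\dot u=-S\zeta+R\eta,\qquad\dot y=-R^T\zeta-T\eta,\tag{4.1}
$$

with $S$ and $T$ symmetric positive semidefinite. We measure the diagonal blocks by

$$
\alpha_S=(\nu\operatorname{tr}S)^{1/2},\qquad\alpha_T=(\nu\operatorname{tr}T)^{1/2},\qquad\alpha_R=\Big(\nu\sum_{k=1}^K\|R_{kk}\|_F^2\Big)^{1/2}.
$$

Here and below, $k$ and $l$ index blocks, while $i$ and $j$ index single components.

**Lemma 4.3** *Under* (c), (d) *and* (e), *the data are regular almost surely, and*

$$
\mathbf E\,\alpha_S^2\le K\nu\omega,\qquad\mathbf E\,\alpha_T^2\le2K\nu\omega,\qquad\mathbf E\,\alpha_R^2\le2K\nu\omega^2 .
$$

**Proof.** A Lipschitz map is differentiable almost everywhere by Rademacher's theorem [5]. Fix all data except $b_i$. If $u_i=0$ for two values of $b_i$, then (2.5) shows that the two triples $(x,y,u)$ coincide. So $u_i=s_i=0$ holds for at most one value of $b_i$. Fubini's theorem gives the first assertion.

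As a function of $b_i$ alone, $u_i$ is Lipschitz and nonincreasing, and on $\mathcal B$ its values lie in $[0,U]$. Integrating its derivative gives $\mathbf E\,S_{ii}\le\rho U$. In the same way, $\mathbf E\,T_{jj}\le2\rho U$.

Now fix all data except $(b_i,c_j)$, and consider the Lipschitz map $(b_i,c_j)\mapsto(u_i,y_j)$ on the corresponding rectangle. Its image lies in $[0,U]\times[-U,U]$. At regular points its Jacobian determinant is

$$
S_{ii}T_{jj}+R_{ij}^2\ge R_{ij}^2 .
$$

If two points have the same image, then their triples $(x,y,u)$ coincide by (2.5). The second equation of (2.2) then determines $c_j$, and if $u_i>0$, the equation $s_i=0$ determines $b_i$. So almost every point of the plane has at most one preimage.

The area formula [5] states that the integral of the absolute Jacobian determinant of a Lipschitz map equals the integral of the number of preimages. Here this is at most $2U^2$. Hence $\mathbf E\,R_{ij}^2\le2\rho^2U^2$. Summing over the components completes the proof. □

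Applying these entrywise bounds to all $K^2$ blocks of $S$, $T$ and $R$ would lose a factor of $K$. The next lemma shows that the diagonal blocks suffice.

**Lemma 4.4** *Assume* (c), *and let $(b,c)$ be regular. If $\|\zeta\|_\infty\le1$ and $\|\eta\|_\infty\le1$, then the derivatives* (4.1) *satisfy*

$$
\sqrt\mu\,\|\dot x\|\le\sqrt{n+1}\,\alpha_S+\gamma\alpha_R,\tag{4.2}
$$

$$
\|\dot y\|_1+\|\dot u\|_1\le4(n+1)\alpha_S^2+3\alpha_T^2+4\gamma^2\alpha_R^2+2\sqrt{\nu K}\,\alpha_R .\tag{4.3}
$$

**Proof.** *Step 1: the structure of the derivative.* The set $\mathcal I=\{i\mid u_i>0\}$ is constant near a regular point. Let $S^0$ be the matrix $(\delta I+A_{\mathcal I}^TA_{\mathcal I}/\varepsilon)^{-1}$, extended by zeros to size $\ell\times\ell$, and put

$$
R^0=-S^0A^T/\varepsilon,\qquad T^0=I/\varepsilon-AS^0A^T/\varepsilon^2=(\varepsilon I+A_{\mathcal I}A_{\mathcal I}^T/\delta)^{-1}.
$$

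These matrices are block diagonal, and $S^0,T^0\succeq0$. Solving the last two conditions of (2.2) for $(u,y)$ and differentiating gives

$$
\dot u=S^0(\nabla g(x)^T\dot x-\zeta)+R^0\eta,\qquad\dot y=(R^0)^T(\nabla g(x)^T\dot x-\zeta)-T^0\eta .\tag{4.4}
$$

Take two arbitrary directions, and mark the second by primes. By (4.1), the bilinear form $\dot y^T\eta'-\dot u^T\zeta'$ is symmetric. By (4.4), so is $\dot y^T\eta'+\dot u^T(\nabla g(x)^T\dot x'-\zeta')$. Their difference $-\dot u^T\nabla g(x)^T\dot x'$ is therefore symmetric, and it vanishes when $\dot x'=0$. Hence it equals $\dot x^TH\dot x'$ for a symmetric operator $H$ on the range $V\subseteq\mathbb R^n$ of $[J_b,J_c]$. By (2.4), $H\succeq\mu I$.

For the rest of this proof, let $G=[G_1,\dots,G_K]$ be $\nabla g(x)$ followed by the orthogonal projection onto $V$. Then $\|G_k\|\le\Gamma$, equations (4.4) hold with $G$ in place of $\nabla g(x)$, and

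$$
H\dot x+G\dot u=0 .\tag{4.5}
$$

Define the operators $W_k=G_kS^0_{kk}G_k^T$ and $W=H+\sum_kW_k$ on $V$. From (4.4) and (4.5) we obtain $WJ_b=GS^0$, $WJ_c=-GR^0$ and

$$
S=S^0-J_b^TWJ_b,\qquad R=R^0+J_b^TWJ_c,\qquad T=T^0+J_c^TWJ_c .\tag{4.6}
$$

We write $\zeta^{(k)}$ for the vector obtained from $\zeta$ by setting all blocks but the $k$-th to zero, and similarly for other vectors.

*Step 2: the matrices $S$ and $J_b$.* Let $D$ be the block diagonal part of $S$. By (4.6), $D\preceq S^0$, and the quadratic forms of $S$ and $S^0$ agree on $\ker J_b$. So Lemma 4.2 applies. Also $\zeta^TD\zeta\le\sum_k\|\zeta_k\|^2\operatorname{tr}S_{kk}\le\alpha_S^2$. Together with (2.5), this gives

$$
\mu\|J_b\zeta\|^2\le\zeta^TS\zeta\le(n+1)\alpha_S^2 .\tag{4.7}
$$

*Step 3: the matrices $J_c$ and $T$.* Put $p_k=J_c\eta^{(k)}$ and $a_k=G_kR_{kk}\eta_k$. In the direction $(0,\eta^{(k)})$ we have $\dot u_k=R_{kk}\eta_k$, and $\dot u_l=S^0_{ll}G_l^Tp_k$ for $l\ne k$. Thus (4.5) reads $(W-W_k)p_k=-a_k$. Since $W-W_k\succeq\mu I$,

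$$
\|p_k\|\le\|a_k\|/\mu,\qquad p_k^T(W-W_k)p_k\le\|a_k\|^2/\mu .\tag{4.8}
$$

Moreover,

$$
\sum_k\|a_k\|\le\Gamma\sqrt\nu\sum_k\|R_{kk}\|_F\le\Gamma\sqrt K\,\alpha_R=\sqrt\mu\,\gamma\alpha_R .\tag{4.9}
$$

Now (4.2) follows from (4.7), (4.8) and (4.9).

For $k\ne l$, write $W=(W-W_k)+(W-W_l)-(W-W_k-W_l)$. The first two terms contribute $-a_k^Tp_l$ and $-a_l^Tp_k$ to $p_k^TWp_l$. The operator $W-W_k-W_l$ is positive semidefinite and is dominated by both $W-W_k$ and $W-W_l$. By (4.8) and the Cauchy-Schwarz inequality, it follows that $|p_k^TWp_l|\le3\|a_k\|\|a_l\|/\mu$. Hence, by (4.6) and (4.9),

$$
\eta^TT\eta=\sum_k\eta_k^TT_{kk}\eta_k+\sum_{k\ne l}p_k^TWp_l\le\alpha_T^2+3\gamma^2\alpha_R^2 .\tag{4.10}
$$

*Step 4: the matrix $R$.* Put $q_k=J_b(\zeta-\zeta^{(k)})$. By (4.6) and $Wp_k=W_kp_k-a_k$,

$$
\zeta^TR\eta=\sum_k\zeta_k^TR_{kk}\eta_k-\sum_kq_k^Ta_k+\sum_kq_k^TW_kp_k .
$$

The first sum is at most $\sqrt{\nu K}\,\alpha_R$ in absolute value. By (4.9) and by (4.7) applied to $\zeta-\zeta^{(k)}$, the second is at most $\sqrt{n+1}\,\alpha_S\gamma\alpha_R$ in absolute value. For the third, (4.6) gives

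$$
\sum_kp_k^TW_kp_k\le\sum_kp_k^TWp_k\le\sum_k\eta_k^TT_{kk}\eta_k\le\alpha_T^2 .
$$

To estimate the corresponding sum for $q_k$, let

$$
Q=I-(S^0)^{1/2}G^TW^{-1}G(S^0)^{1/2},\qquad w=(S^0)^{1/2}\zeta .
$$

Since $W\succeq GS^0G^T$, we have $0\preceq Q\preceq I$, and so $Q^2\preceq Q$. Also $S=(S^0)^{1/2}Q(S^0)^{1/2}$. The $k$-th block of $w-w^{(k)}$ is zero, so

$$
(S^0_{kk})^{1/2}G_k^Tq_k=\big((I-Q)(w-w^{(k)})\big)_k=(Qw^{(k)})_k-(Qw)_k .
$$

It follows that

$$
\Big(\sum_kq_k^TW_kq_k\Big)^{1/2}\le\Big(\sum_k\|Qw^{(k)}\|^2\Big)^{1/2}+\|Qw\|\le(\zeta^TD\zeta)^{1/2}+(\zeta^TS\zeta)^{1/2}\le2\sqrt{n+1}\,\alpha_S .
$$

The Cauchy-Schwarz inequality now bounds the third sum, and we obtain

$$
|\zeta^TR\eta|\le\sqrt{\nu K}\,\alpha_R+\sqrt{n+1}\,\alpha_S(\gamma\alpha_R+2\alpha_T).\tag{4.11}
$$

*Step 5: summation.* The estimates (4.7), (4.10) and (4.11) hold for all $\zeta$ and $\eta$ in the unit cubes. As $S$ and $T$ are positive semidefinite, the right-hand sides of (4.7) and (4.10) also bound $\|S\zeta\|_1$ and $\|T\eta\|_1$. The right-hand side of (4.11) bounds both $\|R\eta\|_1$ and $\|R^T\zeta\|_1$. Add these four bounds and use

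$$
2\sqrt{n+1}\,\alpha_S(\gamma\alpha_R+2\alpha_T)\le3(n+1)\alpha_S^2+\gamma^2\alpha_R^2+2\alpha_T^2 .
$$

This gives (4.3). □

Integrating along the segment from $0$ to $\lambda$ yields the second main result.

**Theorem 4.1** *Assume* (c), (d) *and* (e). *Then, almost surely, problem* (1.3) *has a Kuhn-Tucker solution, and its part $(\bar x,\bar y,\bar u)$ is unique. The $\lambda$-solution satisfies $\|z\|_\infty\le U\delta$ and*

$$
\left(\mathbf E\|x-\bar x\|^2\right)^{1/2}\le\left(\sqrt{\frac{(n+1)\nu\omega}{\mu_0}}+\frac{\sqrt{2\nu}\,\Gamma\omega}{\mu_0}\right)U\,\|\lambda\|,\tag{4.12}
$$

$$
\frac1K\sum_{k=1}^K\mathbf E\big(\|y_k-\bar y_k\|_1+\|u_k-\bar u_k\|_1\big)\le\nu\omega\left(4n+13+\frac{8\Gamma^2\omega}{\mu_0}\right)U\,\|\lambda\| ,\tag{4.13}
$$

*where $\omega=\nu\rho U$ and $\mu_0=\mu/K$.*

**Proof.** Fix $(b,c)\in\mathcal B$, and let $X(t)=(x(t),y(t),u(t))$ be given by the $t\lambda$-solution, $0<t\le1$. By (2.3), $X(t+\tau)$ is also given by the $t\lambda$-solution for the data

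$$
\big(b+\tau\delta\,u(t+\tau),\ c+\tau\varepsilon\,y(t+\tau)\big).
$$

By (e) and (2.5), $X$ is therefore locally Lipschitz on $(0,1]$. If $(b,c)$ is regular for the parameter $t\lambda$, the same identity shows that $X'(t)$ is the derivative (4.1) in the direction $(\delta u(t),\varepsilon y(t))$. The components of this direction are at most $U\|\lambda\|$ in absolute value.

Apply Lemmas 4.3 and 4.4 with $t\lambda$ in place of $\lambda$. For every $t\in(0,1)$ we get

$$
\left(\mathbf E\|x'(t)\|^2\right)^{1/2}\le\frac{\sqrt{(n+1)K\nu\omega}+\gamma\omega\sqrt{2K\nu}}{\sqrt{K\mu_0}}\;U\|\lambda\|,
$$

$$
\mathbf E\big(\|y'(t)\|_1+\|u'(t)\|_1\big)\le K\nu\omega\big(4(n+1)+6+8\gamma^2\omega+2\sqrt2\big)\,U\|\lambda\| .
$$

By Tonelli's theorem, the path $X$ has finite length almost surely, so it has a limit $(\bar x,\bar y,\bar u)$ as $t\downarrow0$. Integration over $t$ gives (4.13), and Minkowski's integral inequality gives (4.12).

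In the limit, $c+A\bar u=0$ and $\bar u\perp g(\bar x)+A^T\bar y-b$, and $\bar x$ minimizes $f+\bar u^Tg$ over $\{h\le0\}$. Assumption (c) supplies a multiplier $\bar v$ for this last problem. Thus the limit extends to a $0$-solution.

It remains to prove uniqueness. By (2.5) with $\lambda=0$, the point $\bar x$ is unique. Fix all data except $b_i$. By (2.5), the open intervals spanned by the possible values of $\bar u_i$ are disjoint for different $b_i$. Hence $\bar u_i$ is nonunique for at most countably many $b_i$. The same argument applies to $\bar y_j$ and $c_j$. The exceptional sets of data are projections of $\sigma$-compact sets, so they are measurable, and they are null by Fubini's theorem. □

Under (c), (d) and the hypotheses of Lemma 4.1, the bounds hold with the same constants on the whole square $0<\varepsilon,\delta\le1$, however often the active set changes there.

## 5. Examples

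The examples below are solved in closed form, mostly for $\varepsilon=0$. The conclusions carry over to sufficiently small $\varepsilon>0$. Indeed, by (2.3) and (2.5), the difference between an $(\varepsilon,\delta)$-solution and a $(0,\delta)$-solution $(x,y,\pi)$ satisfies $\mu\|\Delta x\|^2+\delta\|\Delta u\|^2\le\varepsilon\|y\|^2/4$.

**Example 5.1** (The constant $\chi$ is right for every list of blocks.) Take any finite list of blocks with $\mathbf g_k(x)=G_k^Tx$, no constraints $h$, and $\chi>0$. Let the columns $e_k$ of a matrix $E$ attain the maximum defining $\chi$. Then $\chi=\|P\mathbf 1\|$, where $P=E(E^TE)^{-1}$.

Form a problem with one block for each column. Its $k$-th block is a copy of one whose normalized elementary vector $w^k$ produces $e_k$. On the support of $w^k$, let $\bar u_k$ have entries in $(0,1]$ and let $\mathbf b_k$ be $0$. Off the support, let $\bar u_k$ be $0$ and $\mathbf b_k$ be $1$. Put

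$$
c_k=-A_k\bar u_k,\qquad f(x)=\tfrac12\|x\|^2-\bar u^Tg(x).
$$

Then $(0,0,\bar u)$ is a $0$-solution. Define

$$
t_k=(w^k)^T\bar u_k,\qquad\alpha=-\delta\big(E^TE+\delta\operatorname{diag}(\|w^k\|^2)\big)^{-1}t,\qquad x=-E\alpha,\qquad u_k=\bar u_k+\alpha_kw^k .
$$

We have $(w^k)^T(\mathbf g_k(x)-\delta u_k)=0$. Since $w^k$ is elementary, some $y_k=O(\delta)$ makes the slacks on its support zero. For small $\delta$ this is a $(0,\delta)$-solution, and $x/\delta\to Pt$.

The attainable vectors $t$ are dense in a box with sides of length $\|w^k\|_1=1$. Two opposite corners of this box differ by $\mathbf 1$, so $\sup\|Pt\|\ge\chi/2$. Theorem 3.1 gives $\|x\|\le2\chi\|u\|_\infty\delta$ for these problems. Its coefficient of $\delta$ is thus within a factor of $4$ of the best possible one.

**Example 5.2** (Limits of deterministic bounds.) Let $0\le\alpha\le\sqrt\delta\le1$, $b_1,b_2\in[0,1]$ and $c\in[1,2]$. Consider

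$$
\text{minimize }\ \tfrac12x^2+cy\quad\text{subject to }\ \alpha x-y\le b_1,\quad-y\le b_2 .\tag{5.1}
$$

For $\lambda=(0,\delta)$ we have $x=-\alpha u_1$, where $u_1$ is the projection of $(\delta c-b_1+b_2)/(\alpha^2+2\delta)$ onto $[0,c]$. Suppose that

$$
0<b_1-b_2<\delta/2 .\tag{5.2}
$$

Then $\bar x=0$ and $\bar u_1=0$, and all three assumptions of [14] hold. However, $u_1\ge1/6$.

For $\alpha=\sqrt\delta$ the error in $x$ is at least $\sqrt\delta/6$. So for arbitrary bounded blocks the order in (2.6) cannot be improved. For $\alpha=0$ the block is fixed, yet the error in $u$ is at least $1/6$.

The linear variables behave similarly. Minimizing $cy$ over $0\le y\le1$ with $c=-\varepsilon/2$ gives $\bar y=1$, whereas the $(\varepsilon,\delta)$-solution has $y=1/2$. Thus no deterministic bound for $y$ or $u$ tends to zero uniformly in $(b,c)$.

**Example 5.3** (The order and the moments in Theorem 4.1.) In (5.1), let $\alpha=\sqrt\delta$, and let $b_1$, $b_2$ and $c$ be independent and uniform on their intervals. For parameters in $(0,1]$, the conditions (2.2) give $y\le0$, $u_1+u_2\le2$ and $y\ge-3$. So (c), (d) and (e) hold with $\mu_0=\Gamma=\rho=1$, $\nu=2$ and $U=3$.

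The event (5.2) has probability at least $\delta/4$. Hence, for $p\ge1$,

$$
\left(\mathbf E|x-\bar x|^p\right)^{1/p}\ge\tfrac1{24}\,\delta^{1/2+1/p},\qquad\left(\mathbf E|u_1-\bar u_1|^p\right)^{1/p}\ge\tfrac1{24}\,\delta^{1/p}.
$$

The linear order in (4.12) and (4.13) is therefore attained. Moreover, with constants depending only on the same quantities, (4.12) fails for every moment $p>2$, and (4.13) fails for every moment $p>1$.

## 6. Conclusion

We have given two explicit linear error bounds for the penalty and perturbation scheme of [14]. Under a quantitative second-order condition, the local error in the nonlinear variables is governed by matrix constants determined by at most $n$ blocks. For strongly convex problems with random right-hand sides and costs and bounded solutions, these matrix constants are not needed. In that case the mean error of the linear variables and of the multipliers of the coupling constraints is linear as well. The second bound does not cover nonconvex problems, data with deterministic components, or the multipliers of $h$.
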